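# ORDER-OPTIMAL GAUGES FOR THE REGULAR NONLINEARITY IN SPHERICAL CNNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gauge equivariant spherical CNNs evaluate their activation function at $N$ directions in each tangent plane, which breaks equivariance. The known error bound is $O(1/N)$, and it treats the gauge, which fixes these directions, as arbitrary. In this paper we determine how much can be gained by choosing the gauge. We study the worst-case error after the next convolution, on a separated grid with about $k$ points per kernel support. Fields and kernels have a fixed angular band limit and are Lipschitz at the scale of the kernel. For the ReLU, the best gauge has error of order $\min\{N^{-2},N^{-1}k^{-1/2}\}$, and an explicit gauge attains this order. Uniformly over 1-Lipschitz activations, the order is $\min\{N^{-1},\sqrt{\log(2+k/N^2)/k}\}$, so no gauge removes the logarithm. Smooth gauges stay at $N^{-2}$ and $N^{-1}$ however large $k$ is. Finally, for polynomial activations and spherically band-limited fields and kernels, every sufficiently fine quasi-uniform grid has a gauge in which the error is zero, even for $N=1$.

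## 1 INTRODUCTION

Wind maps, polarization maps and omnidirectional images contain oriented patterns, which a network should recognize wherever they lie on the sphere. The Gauge Equivariant Spherical CNN of Kicanaoglu et al. (2019) does this by attaching a frame to each grid point and using convolutions that are indifferent to this choice of frames, called the gauge. One layer is not indifferent. The `RegularNonlinearity` samples $N$ equally spaced directions, starting from the first frame vector. For Lipschitz activations, its authors bound the equivariance error at one vertex by $O(1/N)$, which suggests raising $N$.

There are several reasons to adjust the gauge instead. Firstly, the nonlinearity feeds a convolution, which adds up the errors of many vertices. Secondly, the error at a vertex averages to zero as its frame turns, so these errors can cancel. Thirdly, the gauge only enters the precomputation, so changing it costs nothing during training.

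We find the limits of this cancellation up to constant factors. For Lipschitz fields and kernels on separated grids, we give *(i)* an explicit gauge that is optimal for the ReLU, and *(ii)* matching upper and lower bounds over all gauges for the class of Lipschitz activations. In both cases the error tends to zero as the number of neighbors grows, even with one sample per vertex. For polynomial activations and spherically band-limited fields and kernels, we show *(iii)* that on fine quasi-uniform grids the gauge can cancel the error exactly.

## 2 RELATED WORK

**Sampled Nonlinearities.** The $O(1/N)$ bound also appears in de Haan et al. (2021). Franzen & Wand (2021) obtain exactness for polynomial activations by taking $N$ proportional to the degree times the band limit. Williamson et al. (2026) sample directions from local north, and propose more directions and finer pixels to reduce the remaining error. Inal & Cesa (2024) let the samples depend on the input. Our gauges are fixed in advance, and our lower bounds do not cover adaptive methods.

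**Random Frames and Dithering.** Finzi et al. (2020) draw random frames at each point, and Weijler & Hermosilla (2025) use as few as one frame. The idea of a random gauge is thus not new. We contribute its uniform error rate and a proof that no gauge has a better one. In rendering, sample offsets are arranged to cancel between nearby pixels (Georgiev & Fajardo, 2016). Our ordered gauge is a weighted version of the hierarchical ordering of Ahmed & Wonka (2020).

**Matching and Designs.** The rate $\sqrt{\log k/k}$ is that of Ajtai et al. (1984) for *random* points in the plane. We adapt their multiscale argument and a Fourier estimate in the spirit of Bobkov & Ledoux (2021). Our lower bound holds for *every* gauge, because we place the randomness in the activation. Exact rules on $S^3$ and $\mathrm{SO}(3)$ can be built from enough samples on each fiber to integrate it separately (Kuperberg, 2006; McEwen et al., 2015). We allow any number of samples on prescribed fibers, building on the topological method of Bondarenko et al. (2013) and Kane (2015).

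## 3 THE ERROR OF A GAUGE

In this section we define the error and relate it to rotations of the sphere.

### 3.1 FEATURE FIELDS & THE REGULAR NONLINEARITY

Let $U_p$ be the circle of unit tangent vectors at $p\in S^2$, and let $U$ be the union of these circles. We write $u\cdot\theta$ for $u$ turned by the angle $\theta$. A *field* of type $\rho_0\oplus\dots\oplus\rho_B$, with $B\ge1$, is a function $x:U\to\mathbb R$ that is a trigonometric polynomial of degree at most $B$ on each circle.

Let $\mathcal V\subset S^2$ be a grid of $n$ points with weights $w_q>0$. A *gauge* $\gamma$ selects a vector $\gamma_q\in U_q$ for each $q\in\mathcal V$. For a function $F$ on $U$, let $\overline F(q)$ be its mean over $U_q$, and put

$$Q_\gamma F(q)=\frac1N\sum_{t=0}^{N-1}F(\gamma_q\cdot 2\pi t/N).$$

The regular nonlinearity with activation $\sigma$ returns the features $z$ for which $\overline{\kappa z}=Q_\gamma(\kappa\,\sigma(x))$ for all fields $\kappa$. This is the usual formula, and it makes sense for every $N\ge1$.

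Suppose the next convolution has radius $R\le1$. Put $k=nR^2$, which is proportional to the mean number of grid points in a cap of radius $R$, and assume $k\ge1$. Each output coordinate at a point $p$ has the form

$$T_\gamma(\sigma,x,\kappa)=\frac1k\sum_{q\in\mathcal V}w_q\,Q_\gamma\big(\kappa\,\sigma(x)\big)(q).\tag{1}$$

Here the field $\kappa$ combines a row of the kernel with parallel transport, and vanishes outside the cap of radius $R$ around $p$. Replacing $Q_\gamma$ by the exact mean gives $T_\infty$, which does not depend on the gauge.

### 3.2 GRIDS & ADMISSIBLE FIELDS

Throughout, we fix $\delta\in(0,1]$ and assume that grid points are at least $\delta/\sqrt n$ apart and that $\delta\le w_q\le1/\delta$. The symbols $\lesssim,\gtrsim,\asymp$ and $O$ hide constants that depend only on $B$ and $\delta$.

A field is *admissible* if $|x|\le1$ and $|x(u)-x(u')|\le d(p,q)/R$ whenever $u'\in U_q$ is the parallel transport of $u\in U_p$ along a shortest geodesic. This condition arises naturally from kernels $K(v/R)$ with $K$ Lipschitz and supported in the unit disk. The summands of such a convolution have Lipschitz constant proportional to $1/R$ in both $p$ and $q$. So $\kappa$, and the output on bounded features, are admissible up to a factor depending on $K$.

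Let $\mathrm{Lip}$ be the class of 1-Lipschitz activations with $\sigma(0)=0$. For $\mathcal F=\mathrm{Lip}$ or $\mathcal F=\{\mathrm{ReLU}\}$, we define

$$E_{\mathcal F}(\gamma)=\sup\,|T_\gamma(\sigma,x,\kappa)-T_\infty(\sigma,x,\kappa)|.\tag{2}$$

The supremum is over $\sigma\in\mathcal F$, admissible $x$, and admissible $\kappa$ supported in some cap of radius $R$.

### 3.3 RELATION TO $\mathrm{SO}(3)$ EQUIVARIANCE

Rotating the input and reading the output in the rotated frame replaces $(x,\kappa)$ by $(gx,g\kappa)$, with $g\in\mathrm{SO}(3)$. Let $\Delta(\gamma)$ be the largest resulting change in $T_\gamma$ over the class in Eq. 2. Let $\Delta_\infty$ be the same quantity for $T_\infty$, which is the error due to the grid alone. Then

$$\tfrac14\big(E(\gamma)+\Delta_\infty\big)\le\Delta(\gamma)\le2E(\gamma)+\Delta_\infty.\tag{3}$$

The second inequality is the triangle inequality. For the first, note that $T_\gamma$ and $T_\infty$ have the same average $T_*$ over rotations, a multiple of $\int_U\kappa\,\sigma(x)$. Clearly $|T_\gamma-T_*|\le\Delta(\gamma)$. Composing $x$ and $\kappa$ with $u\mapsto u\cdot\alpha$ preserves admissibility and $T_*$, and averaging over $\alpha$ turns $T_\gamma$ into $T_\infty$. Hence $|T_\infty-T_*|\le\Delta(\gamma)$, so $E(\gamma)$ and $\Delta_\infty$ are both at most $2\Delta(\gamma)$.

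## 4 CHOOSING THE GAUGE

Table 1 states our main results. Every entry is both an upper and a lower bound, valid for all $N\ge1$ and $k\ge1$. The upper bounds are proved in Appendices A–C and the lower bounds in Appendix D.

| | Smooth gauge | Best gauge |
|---|---|---|
| $E_{\mathrm{ReLU}}$ | $N^{-2}$ | $\min\{N^{-2},\ N^{-1}k^{-1/2}\}$ |
| $E_{\mathrm{Lip}}$ | $N^{-1}$ | $\min\{N^{-1},\ \sqrt{\log(2+k/N^2)/k}\}$ |

Table 1: The error of Eq. 2, up to factors depending only on $B$ and $\delta$.

### 4.1 SMOOTH GAUGES

Consider a cap of radius $R$ around $p$, with coordinates $v_q=\log_p(q)/R$. Its *radial gauge* is obtained by transporting one vector from $p$ along geodesics. We call the cap *full* if at least $k/20$ grid points have $|v_q|\le1/2$. Full caps exist by averaging, since a cap of radius $R/2$ covers a fraction $\sin^2(R/4)\ge R^2/20$ of the sphere.

We call $\gamma$ *smooth* if, on some full cap, its angle to the radial gauge is a real 1-Lipschitz function of $v_q$. Local north is an example, given a small full cap away from the poles. A field can follow such a gauge, and then all vertices make the same error.

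### 4.2 THE ORDERED GAUGE

We project the six faces of a cube onto the sphere and fix a smooth reference gauge near each face. Dyadic subdivision of the faces gives *cells*, taken half-open so that the cells of each size partition the sphere. The gauge is computed in three steps.

1. List the grid depth-first, so that the points of every cell are consecutive.
2. Run through the list, appending each point to the lighter of two sublists, labeled 0 and 1. Split both sublists in the same way, for $\lceil\log_2n\rceil$ rounds in total.
3. If $q$ received the labels $b_1,b_2,\dots$, put $t_q=\sum_ib_i2^{-i}$ and turn the reference frame at $q$ by $2\pi t_q/N$.

This gauge is independent of $R$, $B$ and the learned parameters, and it attains the ReLU entry of Table 1.

To interpret the rate, suppose the weights are proportional to the areas of regions that partition the sphere, each containing its grid point and having diameter $O(n^{-1/2})$. Since $\overline{\kappa\sigma(x)}$ is $2/R$-Lipschitz, $\Delta_\infty\lesssim k^{-1/2}$. By Eq. 3, the ordered gauge then has rotation error $O(k^{-1/2})$ with $N=1$, while a smooth gauge needs $N\gtrsim k^{1/4}$. The Nyquist condition $N\ge2B+1$ is unnecessary because neighboring vertices sample different directions.

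### 4.3 GENERAL LIPSCHITZ ACTIVATIONS

A general activation can oscillate in step with the $N$ samples, so that they act like a single sample. For this class, a gauge selected from independent random frames is optimal up to a constant. Table 1 shows that raising $N$ from $1$ to $\sqrt k$ then gains only a factor of order $\sqrt{\log k}$, and that no arrangement of frames can gain this factor at $N=1$.

## 5 EXACT CANCELLATION

Spherical band limits allow more. Identify $U$ with $\mathrm{SO}(3)$, and say that a function has *degree at most $L$* if it is a combination of Wigner functions $D^l$ with $l\le L$. In this section $x$ and $\kappa$ are fields of degree at most $L$, where $L\ge B$, and $\kappa$ is no longer local. We also assume that every point of the sphere is within $1/(\delta\sqrt n)$ of the grid.

We prove in Appendix E that if

$$nN\ge C(\delta)\,d^3BL^2,\tag{4}$$

then one gauge gives $T_\gamma=T_\infty$ for all such fields and all polynomial activations of degree at most $d$. If the weights also integrate spherical harmonics exactly up to degree $(d+1)L$, then $T_\infty$ is rotation invariant, and the layer is exactly $\mathrm{SO}(3)$ equivariant. Conversely, exact equivariance for $\sigma(t)=t^2$ requires $nN\ge\frac34BL^2$. So for fixed $d\ge2$, only the total number of samples matters, and they may be spread one per vertex.

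## 6 CONCLUSION

We have determined how far the error of the regular nonlinearity can be reduced by choosing the gauge. The rates concern the output of the next convolution, in the worst case over Lipschitz fields and kernels. The improved upper bounds do not cover discontinuous radial profiles or grid-dependent interpolated kernels. We have not optimized constants or run experiments, so the gain for stencils of 7 or 19 points remains to be measured.

## A LOCAL COORDINATES

Put $h=k^{-1/2}$. Give each cube face side length 1, and call the cells with side in $(R/2,R]$ *tiles*. A cap of radius $R$ meets $O(1)$ tiles. We rescale one tile to $[0,1]^2$. By separation, a square of side $\varepsilon\ge h/2$ then contains $O(k\varepsilon^2)$ grid points.

Let $\theta_q$ be the angle of $\gamma_q$ to the reference gauge. Let $y(v)$ list the Fourier coefficients of $x$ and $\kappa$ at $v$ in that gauge. Its transport angles are $O(d(p,q))$, so $y$ belongs to the set $Y$ of $A$-Lipschitz maps $[0,1]^2\to[-A,A]^{4B+2}$, for some $A=O(1)$.

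For one coefficient vector $y\in[-A,A]^{4B+2}$, write $F_y(\theta)=\kappa(\theta)\sigma(x(\theta))$ and

$$e(\sigma,y,\theta)=\frac1N\sum_tF_y(\theta+2\pi t/N)-\overline{F_y}.$$

As a function of $\theta$, this has period $2\pi/N$ and mean zero. We have

$$E(\gamma)\lesssim\frac1k\max_{\text{tiles}}\ \sup_{\sigma\in\mathcal F,\,y\in Y}|Z(\sigma,y)|,\qquad Z(\sigma,y)=\sum_{q\in\text{tile}}w_q\,e(\sigma,y(q),\theta_q).\tag{5}$$

Activations are only evaluated on a fixed bounded interval, and $\|\cdot\|_\infty$ refers to that interval.

**Lemma 1.** *(a) For $\sigma,\sigma'\in\mathrm{Lip}$, we have $|e|\lesssim1/N$ and $|e(\sigma,y,\theta)-e(\sigma',y',\theta)|\lesssim\|\sigma-\sigma'\|_\infty+|y-y'|$.*

*(b) For the ReLU, $|e|\lesssim N^{-2}$, and $e(\sigma,y,\cdot)-e(\sigma,y',\cdot)$ has variation $O(|y-y'|/N)$ over one period.*

*Proof.* If $G$ has total variation $\mathrm{TV}(G)$ on the circle, the average of its $N$ translates has variation at most $\mathrm{TV}(G)/N$ over one period. It is therefore within $\mathrm{TV}(G)/N$ of its mean. Taking $G=F_y$ gives the first claim in (a), and the second is immediate.

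For the ReLU, $F_y-F_{y'}$ is a trigonometric polynomial of degree at most $2B$ on each of $O(1)$ arcs. It thus has $O(1)$ monotone pieces, and its variation is $O(\sup|F_y-F_{y'}|)=O(|y-y'|)$. Likewise, the derivative of $F_y$ has variation $O(1)$ and mean zero, so $|\partial_\theta e|\lesssim1/N$. Since $e$ vanishes somewhere in each period, $|e|\lesssim N^{-2}$. $\square$

In particular, every gauge has $E_{\mathrm{Lip}}\lesssim N^{-1}$ and $E_{\mathrm{ReLU}}\lesssim N^{-2}$.

## B UPPER BOUND FOR THE RELU

**Theorem 1.** *Under the assumptions of Section 3, the ordered gauge has $E_{\mathrm{ReLU}}\lesssim\min\{N^{-2},N^{-1}k^{-1/2}\}$.*

*Proof.* Consider $m\ge1$ consecutive points of the list, with total weight $W$. During any split, the weights of the two sublists differ by at most $w_{\max}$. So each sublist receives half the weight of any consecutive run, up to $w_{\max}$. By induction, those of our $m$ points whose first $i$ labels are prescribed have weight within $2w_{\max}$ of $2^{-i}W$.

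Take $i=\lceil\log_2m\rceil$. For $t<1$, the interval $[0,t)$ consists of at most $i$ dyadic intervals of length at least $2^{-i}$, and part of one of length $2^{-i}$. Hence

$$\Big|\sum_{q:\,t_q<t}w_q-tW\Big|\lesssim\log(2+m).$$

Integration by parts then gives, for continuous $G$ with period $2\pi/N$ and mean zero,

$$\Big|\sum_qw_qG(\theta_q)\Big|\lesssim\log(2+m)\cdot(\text{variation of }G\text{ over one period}).\tag{6}$$

Let $S=\lceil\log_2(1/h)\rceil$. For $0\le s\le S$, let $y_s(q)$ be the value of $y$ at the center of the dyadic square of side $2^{-s}$ containing $q$. Put $y_{-1}=0$, so that $Z(\sigma,y_{-1})=0$.

Each of the $4^s$ squares holds a consecutive run of $O(4^{S-s})$ points. On it, $y_s$ and $y_{s-1}$ are constant and differ by $O(2^{-s})$. Eq. 6 and Lemma 1(b) yield

$$|Z(\sigma,y_s)-Z(\sigma,y_{s-1})|\lesssim2^s(S-s+1)/N.$$

A function of mean zero is bounded by its variation, so also $|Z(\sigma,y)-Z(\sigma,y_S)|\lesssim kh/N$. Summing gives $|Z|\lesssim\sqrt k/N$, and Eq. 5 completes the proof. $\square$

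## C UPPER BOUND FOR LIPSCHITZ ACTIVATIONS

We use three standard facts (see Boucheron et al., 2013).

- *Bounded differences.* Suppose each of $M$ functions $W_\lambda$ of $O(k)$ independent variables changes by at most $b$ when one variable changes. Then $\mathbb E\max W_\lambda\le\max\mathbb EW_\lambda+O(b\sqrt{k\log M})$.
- *Symmetrization.* For independent centered processes $X_q$ and independent standard Gaussians $g_q$, we have $\mathbb E\max\sum X_q\le\sqrt{2\pi}\,\mathbb E\max\sum g_qX_q$.
- *Sudakov–Fernique.* If one centered Gaussian process has smaller increment variances than another, it has a smaller expected maximum.

We also need the following estimate. Let $u$ range over functions on an $m\times m$ array with $|u|\le1$ and adjacent values differing by at most $1/m$. Then, for a standard Gaussian vector $g$,

$$\mathbb E\sup_u\langle g,u\rangle\lesssim m\sqrt{\log2m}.\tag{7}$$

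Indeed, let $\Lambda$ be the graph Laplacian of the array plus $m^{-2}$ times the identity. Then $u^T\Lambda u\le3$, and the eigenvalues of $\Lambda$ are

$$m^{-2}+4\sin^2\tfrac{\pi a}{2m}+4\sin^2\tfrac{\pi b}{2m}\ge\frac{1+a^2+b^2}{m^2},\qquad0\le a,b<m.$$

Cauchy–Schwarz bounds the expectation by $(3\operatorname{tr}\Lambda^{-1})^{1/2}$, which gives Eq. 7.

**Theorem 2.** *Under the assumptions of Section 3, some gauge has $E_{\mathrm{Lip}}\lesssim\min\{N^{-1},\sqrt{\log(2+k/N^2)/k}\}$.*

*Proof.* By Lemma 1(a) we may assume $N<\sqrt k/4$. Draw the $\theta_q$ independently and uniformly. We show that on each tile

$$\mathbb E\sup_{\sigma,y}Z(\sigma,y)\lesssim\sqrt{k\log(2+k/N^2)}.\tag{8}$$

Since $Z$ is odd in $\sigma$, this also bounds $\mathbb E\sup|Z|$. The tiles are disjoint, so we can keep an outcome no worse than the mean on each of them and apply Eq. 5.

For $\varepsilon\le1/2$ a power of two, $\mathrm{Lip}$ and $Y$ contain $\varepsilon$-nets in the supremum norm of sizes $e^{O(1/\varepsilon)}$ and $e^{O(1/\varepsilon^2)}$ (Kolmogorov & Tikhomirov, 1959). Let $\sigma^\varepsilon$ be a net point nearest to $\sigma$. To define $y^\varepsilon$, take a net point nearest to $y$ and replace it on each dyadic $\varepsilon$-square by its value at the center. Then $|y-y^\varepsilon|\lesssim\varepsilon$.

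Choose powers of two $\eta_0\in(\frac1{4N},\frac1{2N}]$ and $\bar h\in(h/2,h]$. Define $\eta_{i+1}=\max\{\eta_i^2,\bar h\}$, stopping at $\bar h$. We telescope $Z$ along these resolutions.

*The two ends.* At resolution $\eta_0$ there are $e^{O(N^2)}$ centered sums with terms of size $O(1/N)$. Their expected maximum is $O(\sqrt k)$. At the other end, $|Z(\sigma,y)-Z(\sigma^{\bar h},y^{\bar h})|\lesssim kh=\sqrt k$.

*One step.* Let $\eta=\eta_i$ and $\varepsilon=\eta_{i+1}$. Label each pair $(\sigma,y)$ by $\lambda=(\sigma^\varepsilon,\sigma^\eta,y^\eta)$. Since $1/\varepsilon\le\eta^{-2}$, there are $e^{O(\eta^{-2})}$ labels. Let $W_\lambda$ be the maximum of $Z(\sigma^\varepsilon,y^\varepsilon)-Z(\sigma^\eta,y^\eta)$ over pairs with label $\lambda$. Each vertex contributes $O(\eta)$ to this difference, so

$$\mathbb E\max_\lambda W_\lambda\le\max_\lambda\mathbb EW_\lambda+O(\sqrt k).$$

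For a fixed label only $y^\varepsilon$ varies, and the subtracted term has mean zero. We symmetrize the first term and condition on the angles. Each $\varepsilon$-square has $O(k\varepsilon^2)$ points, so Lemma 1(a) and Sudakov–Fernique give

$$\mathbb EW_\lambda\lesssim\varepsilon\sqrt k\ \mathbb E\max_{y^\varepsilon}\sum_z\langle g_z,\,y^\varepsilon(z)-y^\eta(z)\rangle.$$

Here $z$ runs over the centers of the $\varepsilon$-squares, and the $g_z$ are independent standard Gaussian vectors. In each of the $\eta^{-2}$ squares of side $\eta$, Eq. 7 applies with $m=\eta/\varepsilon$ to each coordinate of $(y^\varepsilon-y^\eta)/(C\eta)$, for a constant $C$. Thus

$$\mathbb EW_\lambda\lesssim\varepsilon\sqrt k\cdot\eta^{-2}\cdot\eta\,m\sqrt{\log2m}=\sqrt{k\log2m}.$$

*Summation.* The numbers $d_i=\log_2(\eta_i/\eta_{i+1})\ge1$ double at each step, except possibly the last. Therefore $\sum\sqrt{d_i}\lesssim(\sum d_i)^{1/2}\lesssim\sqrt{\log(2+k/N^2)}$, which proves Eq. 8. $\square$

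## D LOWER BOUNDS FOR EVERY GAUGE

Fix a full cap, and now measure angles, including $\theta_q$, from its radial gauge. For a 1-Lipschitz function $a:\mathbb R^2\to\mathbb R$, consider

$$\kappa=(1-|v|)_+,\qquad x=c_0\min\{1,(2-|v|)_+\}\cos(\theta-a(v)).$$

The logarithmic map and the radial gauge are smooth up to distance $3>2R$ from the center. So these fields are admissible for a small absolute constant $c_0$. Given $\sigma$, put

$$\mu_q=w_q\kappa(q),\qquad\Psi(\theta)=\frac1N\sum_t\sigma\big(\cos(\theta+2\pi t/N)\big).$$

Fullness gives $\sum\mu_q\gtrsim k$. We use the activation $c_0\sigma(\cdot/c_0)$, which belongs to the same class as $\sigma$. Since $T_\infty$ does not depend on $a$, any two 1-Lipschitz functions $a,a'$ satisfy

$$\Big|\sum_q\mu_q\big[\Psi(\theta_q-a(v_q))-\Psi(\theta_q-a'(v_q))\big]\Big|\lesssim kE(\gamma).\tag{9}$$

Let $I=[\frac\pi{3N},\frac{2\pi}{3N}]$. We always extend a function on $I$ by zero to $[0,\pi/N]$, and then to an odd function of period $2\pi/N$.

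**Lemma 2.** *For every measurable $\psi:I\to[-1,1]$, some $\sigma\in\mathrm{Lip}$ has $\Psi'=\psi/15$ almost everywhere.*

*Proof.* Let $H$ be the union of those intervals $[i\pi/N,(i+1)\pi/N]$ that meet $(\pi/3,2\pi/3)$. Their number $j$ is at least $N/3$. At points $t\in H$ with $\psi(t)\ne0$ we have $\sin t\ge1/5$. For $N\ge6$ this holds because $H\subset[\pi/6,5\pi/6]$. For $N\le5$ it holds because $\psi$ vanishes within $\pi/15$ of $0$ and $\pi$.

Define $\sigma$ to be constant on either side of $[-1,1]$, with $\sigma(0)=0$ and

$$\frac d{dt}\sigma(\cos t)=\frac N{15j}\,\psi(t)\,1_H(|t|),\qquad|t|\le\pi.$$

Both sides are odd in $t$, and $|\sigma'|\le1$. Each of the $j$ intervals, together with its mirror image, is a fundamental domain modulo $2\pi/N$. So for almost every $\theta$, exactly $j$ of the $N$ samples lie in $H\cup-H$ modulo $2\pi$. $\square$

**Theorem 3.** *Under the assumptions of Section 3, every gauge satisfies*

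$$E_{\mathrm{ReLU}}\gtrsim\min\{N^{-2},N^{-1}k^{-1/2}\},\qquad E_{\mathrm{Lip}}\gtrsim\min\Big\{N^{-1},\sqrt{\log(2+k/N^2)/k}\Big\}.$$

*Every smooth gauge satisfies $E_{\mathrm{ReLU}}\gtrsim N^{-2}$ and $E_{\mathrm{Lip}}\gtrsim N^{-1}$.*

*Proof.* **Step 1: bounds without the logarithm.** Let $\omega(r)$ be the mean of $|\Psi(\theta+r)-\Psi(\theta)|$ over $\theta$, and let $r_0=1/(4N)$. Lemma 2 with $\psi=1$ on $I$ gives an activation with $\omega(r_0)\gtrsim1/N$.

For the ReLU, $\Psi$ takes values in $[0,1]$, has mean $1/\pi$, and satisfies $\Psi''=-\Psi$ away from at most $2N$ points. Hence

$$2\Psi(\theta)-\Psi(\theta+r_0)-\Psi(\theta-r_0)=2(1-\cos r_0)\Psi(\theta)$$

outside a fraction $1/(2\pi)$ of the circle. It follows that $\omega(r_0)\ge(1-\cos r_0)/(2\pi)\gtrsim N^{-2}$.

If the gauge is smooth, choose the cap so that $\theta_q=a_0(v_q)$ with $a_0$ 1-Lipschitz. Taking $a$ and $a'$ to be $a_0$ plus constants in Eq. 9 gives $E\gtrsim\max\Psi-\min\Psi\ge\omega(r_0)$.

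Now let the gauge be arbitrary, and let $r\le\delta h$. The $v_q$ are at least $\delta h$ apart. So for any subset $P$ of them, $a=\alpha+(r-\operatorname{dist}(\cdot,P))_+$ equals $\alpha+r$ on $P$ and $\alpha$ at the others. Let $P$ consist of the points where $\Psi(\theta_q-\alpha-r)>\Psi(\theta_q-\alpha)$, and define $a'$ from its complement. Averaging Eq. 9 over $\alpha$ gives $E\gtrsim\omega(r)$.

Since $\omega$ is subadditive, the choice $r=r_0/\lceil r_0/(\delta h)\rceil$ yields $E\gtrsim\omega(r_0)\min\{1,Nh\}$. This proves the ReLU bound, and the Lipschitz bound when $\sqrt k/N$ is bounded.

**Step 2: a random activation.** We may now assume that $J=\lfloor(\sqrt k/N)^{1/2}\rfloor$ exceeds a large constant. Split $I$ into $J$ intervals of length $\ell=\pi/(3NJ)$, and let $\psi_b$ be the tent function of height 1 on the $b$-th. Draw independent uniform signs $\epsilon_b$ and an independent uniform angle $\alpha$. Apply Lemma 2 to $\psi=\sum_b\epsilon_b\psi_b$, and put

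$$\xi_q=\mu_q\psi(\theta_q-\alpha),\qquad r=hJ^{1/4}\le\tfrac12,$$

$$D=\sup\Big\{\sum_q\xi_qa(v_q):a\in C_c^1(\mathbb R^2),\ |\nabla a|\le1,\ |a|\le r\Big\}.$$

We use Eq. 9 with the functions $\alpha$ and $\alpha+a$, and expand $\Psi$ to first order. As $\psi$ is $O(NJ)$-Lipschitz, the total remainder is $O(kNJr^2)=O(NJ^{3/2})=O(\sqrt k)$. So for every outcome,

$$D\lesssim kE_{\mathrm{Lip}}(\gamma)+\sqrt k.\tag{10}$$

**Step 3: fluctuations at many scales.** Let $t$ run over the powers of two in $[h,r]$. Their number is $S\asymp\log J$. Fix a smooth $\phi:\mathbb R^2\to[0,1]$ that equals 1 on the unit disk and vanishes outside the disk of radius 2. Define

$$G_t(z)=\frac1t\sum_q\xi_q\,\phi\Big(\frac{z-v_q}t\Big).$$

Fix $t$ and put $m=kt^2\in[1,\sqrt J]$. Count the points with $|v_q|\le1/2$ and $|v_q-z|\le t$. This count is $O(m)$, vanishes for $|z|>1$, and has integral at least $\pi m/20$. So it is at least $m/40$ on a subset of the unit disk of area $\gtrsim1$.

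Fix $z$ in this subset. The numbers $c_q=\mu_q\phi((z-v_q)/t)\ge0$ satisfy $\sum c_q\lesssim m$ and $V:=\sum c_q^2\asymp m$. We have

$$tG_t(z)=\sum_b\epsilon_bX_b,\qquad X_b=\sum_qc_q\psi_b(\theta_q-\alpha).$$

Expand $\sum_bX_b^2$ over pairs $(q,q')$. The diagonal part lies in $[0,V]$ and has mean $V/9$. It is therefore at least $V/18$ with probability at least $1/18$.

A pair contributes negatively only if its two angles fall in mirror images of the same tent. Then $\theta_q+\theta_{q'}-2\alpha$ is within $\ell$ of a multiple of $2\pi/N$, which has probability $1/(3J)$. The negative terms thus have expected total size $O(m^2/J)=O(V/\sqrt J)$. For large $J$, Markov's inequality shows that $\sum_bX_b^2\ge V/36$ with probability at least $1/36$.

Given $\alpha$, the fourth moment of $\sum\epsilon_bX_b$ is at most $3(\sum X_b^2)^2$. By the Paley–Zygmund inequality, its square is at least $\frac12\sum X_b^2$ with probability at least $1/12$. Hence $|G_t(z)|\ge c\sqrt k$ with probability $\gtrsim1$, for a constant $c>0$.

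Let $\nu(z)\le S$ count the scales at which $|G_t(z)|\ge c\sqrt k$. We have shown that $\mathbb E\int_{|z|\le1}\nu\gtrsim S$. So there is an outcome with $\nu\gtrsim S$, and therefore

$$\Big(\sum_tG_t(z)^2\Big)^{1/2}\gtrsim\sqrt{kS},\tag{11}$$

on a set of area $\gtrsim1$. We fix this outcome.

**Step 4: combining the scales.** Apply the Hahn–Banach and Riesz theorems to the embedding $a\mapsto(\nabla a,a/r)$. They give a vector measure $\Phi$ and a signed measure $\beta$ with $\|\Phi\|+r\|\beta\|\le D$ and

$$\sum_q\xi_qa(v_q)=\int\nabla a\cdot d\Phi+\int a\,d\beta\qquad\text{for all }a\in C_c^1(\mathbb R^2).$$

Writing $f_t=t^{-2}f(\cdot/t)$ for a function $f$, we obtain

$$G_t=-(\partial_1\phi)_t*\Phi_1-(\partial_2\phi)_t*\Phi_2+t\,\phi_t*\beta.$$

We use the weak-type Littlewood–Paley inequality (Grafakos, 2014, Theorem 6.1.2). For $f\in C_c^\infty(\mathbb R^2)$ of integral zero and $F\in L^1$, it states that

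$$\operatorname{area}\Big\{\Big(\sum_{t\in2^{\mathbb Z}}|f_t*F|^2\Big)^{1/2}>s\Big\}\le C_f\|F\|_1/s.$$

For our finitely many scales it extends to finite measures by mollification, and so controls the first two terms. The $L^1$ norms of the third term sum to $O(r\|\beta\|)$. Consequently, $(\sum_tG_t^2)^{1/2}$ exceeds $s$ on an area of at most $O(D/s)$.

Eq. 11 now forces $D\gtrsim\sqrt{kS}$. Since $S$ is large, Eq. 10 gives $E_{\mathrm{Lip}}\gtrsim\sqrt{S/k}$, and $S\asymp\log(2+k/N^2)$. $\square$

## E EXISTENCE OF EXACT GAUGES

In this appendix constants depend only on $\delta$, and integrals use normalized measures. We use Bernstein's inequality $\|f'\|_1\le m\|f\|_1$ for trigonometric polynomials of degree at most $m$.

We also use a consequence of Brouwer's theorem. If a continuous vector field $V$ on a finite-dimensional inner product space satisfies $\langle V(F),F\rangle>0$ on the unit sphere of some norm, then $V$ has a zero.

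**Theorem 4.** *Assume the grid is as in Section 3.2, and every point of the sphere is within $1/(\delta\sqrt n)$ of it. Let $1\le B\le L$ and $d\ge1$. There is a constant $C(\delta)$ such that, if $nN\ge C(\delta)d^3BL^2$, some gauge has $T_\gamma=T_\infty$ for all polynomials $\sigma$ of degree at most $d$ and all fields $x,\kappa$ of degree at most $L$.*

*Conversely, if $T_\gamma$ is rotation invariant for $\sigma(t)=t^2$, $\kappa=1$ and all such $x$, then $nN\ge\frac34BL^2$.*

*Proof.* We start with the converse. The fields form a space of dimension $\sum_{l\le L}(2l+1)(2\min\{l,B\}+1)$, and the terms with $l\ge L/2$ already sum to at least $\frac34BL^2$. If $nN$ is smaller, some $x\ne0$ vanishes at all samples. Then $T_\gamma=0$, while its average over rotations is positive.

For existence, put $L'=(d+1)L$ and $m=\lfloor(d+1)B/N\rfloor$. If $m=0$, every gauge works. Otherwise, let $\mathcal H$ be the space of real functions of degree at most $L'$ whose frequencies on each circle lie in $\{\pm N,\dots,\pm mN\}$.

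The error at $q$ is the value at $\gamma_q$ of the $\mathcal H$-component of $\kappa\sigma(x)$. So we need the functional $F\mapsto\sum_qw_qF(\gamma_q)$ to vanish on $\mathcal H$. By the fact above, applied to the vector representing this functional, it suffices to construct gauges $\gamma(F)$, continuous in $F\in\mathcal H$, with

$$\sum_qw_qF(\gamma_q(F))>0\qquad\text{whenever }\|F\|_1=1.\tag{12}$$

*Construction.* Use the cells of side $\tau\in[K\sqrt{m/n},2K\sqrt{m/n})$, where $K$ is a large constant. By separation and covering, each has total weight $W\asymp n\tau^2\ge K^2m$. Once $K$ is fixed, a large $C(\delta)$ makes $\tau L'$ as small as we wish.

For $p$ in a cell, let $f_p(t)$ be the value of $F$ at angle $t/N$ in the reference gauge at $p$. This is a trigonometric polynomial of degree at most $m$ and mean zero. Let $f$ be the one at the center of the cell, and let $s$ be $f/\varepsilon$ clipped to $[-1,1]$, for a small constant $\varepsilon$. Then $\varrho=1+(s-\int s)/4$ is a probability density with values in $[\frac12,\frac32]$.

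Split $[0,2\pi]$ into consecutive intervals of $\varrho$-mass $w_q/W$, taking the grid points of the cell in a fixed order. Let $t_q$ be the left endpoints, and set $\theta_q=t_q/N$. These angles are continuous in $F$. Comparing on each interval gives, for any $G$ of bounded variation,

$$\Big|\sum_qw_qG(t_q)-W\int G\varrho\Big|\le w_{\max}\mathrm{TV}(G).\tag{13}$$

*One cell.* We have $\int f\varrho\ge(\|f\|_1-\varepsilon)/4$ and $\mathrm{TV}(f)\lesssim m\|f\|_1$. For large $K$, Eq. 13 therefore gives

$$\sum_qw_qf(t_q)\ge W\big(\|f\|_1/8-\varepsilon/4\big).$$

Put $\Omega(t)=\sup_p|f_p(t)-f(t)|$, with $p$ ranging over the cell. Let $\mathcal K_j$ be the Fejér kernel of degree $j$. Convolution with $2\mathcal K_{2m+1}-\mathcal K_m$ reproduces polynomials of degree at most $m$. Hence $|f_q-f|\le\Omega*\mathcal K$, where $\mathcal K=2\mathcal K_{2m+1}+\mathcal K_m\ge0$ has integral 3 and variation $O(m)$.

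By Eq. 13, $\sum_qw_q\mathcal K(t_q-t)\lesssim W$ for every $t$. So

$$\sum_qw_qf_q(t_q)\ge W\big(\|f\|_1/8-\varepsilon/4-O(\|\Omega\|_1)\big).\tag{14}$$

*All cells.* Assume $\|F\|_1=1$. Let $X_1,X_2,X_3$ generate the rotations about the coordinate axes. If $u,u'$ lie over the same cell and make the same angle with the reference gauge, then $u'=ue^{s_1X_1}e^{s_2X_2}e^{s_3X_3}$ with $|s_i|\lesssim\tau$.

Differentiation along $X_i$ preserves the functions of degree at most $L'$. Bernstein's inequality on its orbits shows that it has $L^1$ operator norm at most $L'$ on this space. Taylor expansion in $(s_1,s_2,s_3)$ thus gives

$$\int_U\sup_{u'}|F(u')-F(u)|\,du\le e^{O(\tau L')}-1\lesssim\tau L'.$$

Weighting cells by area, the mean of $\|\Omega\|_1$ is therefore $O(\tau L')$, and the mean of $\|f\|_1$ is at least $1-O(\tau L')$. Each $W$ is comparable to $n$ times the area of its cell. Summing Eq. 14, we find

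$$\sum_qw_qF(\gamma_q(F))\ge n\big(c-O(\varepsilon)-O(\tau L')\big)$$

for a constant $c>0$. This is positive for small $\varepsilon$ and large $C(\delta)$, which proves Eq. 12. $\square$
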